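# BOREL RUNNING COSTS AND STATE CONSTRAINTS: THE SHARP GAP BETWEEN SUBSOLUTIONS AND SUPERSOLUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Plaskacz and Quincampoix proved that the value function of a Mayer problem with any bounded terminal cost is both the supremum of the subsolutions and the infimum of the supersolutions of its Hamilton–Jacobi equation. We determine how much of this survives when a Borel running cost $\ell:\mathbb R^n\to[0,1]$ is added. Subsolutions are taken with respect to upper semicontinuous minorants of $\ell$, and supersolutions with respect to lower semicontinuous majorants. For small-time locally controllable systems with a continuous terminal cost, the two envelopes differ by at most $(1-1/N)^N(T-t)$ if $\ell$ takes $N+1$ values, and by at most $(T-t)/e$ in general. All these constants are optimal. For such problems the characterization therefore holds when the running cost is the time spent outside an arbitrary Borel set, but can fail for a cost with three values. Without controllability it can fail for a cost with two.

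## 1. Introduction

We consider the Bolza problem

$$\text{minimize}\quad g(\gamma(T))+\int_t^T\ell(\gamma(s))\,ds \tag{1}$$

over the trajectories, that is, the absolutely continuous solutions, of

$$\gamma'(s)\in F(\gamma(s))\ \text{ a.e.},\qquad \gamma(t)=x. \tag{2}$$

Here $\ell:\mathbb R^n\to[0,1]$ is a Borel function. Other bounded ranges reduce to this one by an affine change. The main example is the characteristic function $\ell=\chi_{\mathbb R^n\setminus K}$, which charges the time during which a state constraint $\gamma(s)\in K$ is violated (the time of crisis of [8]).

Let $V(t,x)$ be the infimum in (1). Formally, $V$ solves

$$\begin{cases}\dfrac{\partial u}{\partial t}+H\Big(x,\dfrac{\partial u}{\partial x}\Big)+\ell(x)=0 &\text{in } Q:=(0,T)\times\mathbb R^n,\\[1mm] u(T,\cdot)=g,\end{cases} \tag{3}$$

where $H(x,p):=\min_{v\in F(x)}\langle v,p\rangle$.

For $\ell=0$ and any bounded $g$, Plaskacz and Quincampoix [11] showed that the supremum $U^-$ of the subsolutions and the infimum $U^+$ of the supersolutions are both equal to $V$. They handled a closed constraint $K$ by integrating the distance to $K$ along trajectories. Their terminal cost is thus arbitrary, while the function that they integrate is Lipschitz.

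Discontinuous running costs have since been studied in several ways. The viscosity theory in [12] and [3] uses the semicontinuous envelopes of the data and obtains uniqueness under conditions on the discontinuities. If $K$ and its complement are both dense, the envelopes of $\chi_{\mathbb R^n\setminus K}$ retain no information about $K$. Measurable stationary Hamiltonians are treated in [5] and [4] by metric methods, and Hamilton–Jacobi inequalities for discontinuous Lagrangians appear in [7]. For semicontinuous $\ell$ and continuous $g$, the identity $U^-=U^+$, in the sense of Definition 1 below, follows by standard monotone approximation. We know of no earlier result on this identity for general Borel costs.

Our aim is to find the exact limit of the characterization in [11]. Put

$$\kappa_N:=(1-1/N)^N,\qquad\text{so that}\quad \kappa_1=0,\quad \kappa_2=\tfrac14,\quad \kappa_3=\tfrac8{27},\quad \kappa_N\uparrow 1/e .$$

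Under (H1) and (H2) below, and for continuous $g$, we prove that

$$0\le U^+(t,x)-U^-(t,x)\le\kappa_N\,(T-t)$$

whenever $\ell$ takes at most $N+1$ values. For general $\ell$ the constant is $1/e$ (Theorem 5). For arbitrary bounded $g$ the same bounds hold, at each $x$, for all but countably many $t$. Planar examples show that no constant can be lowered (Theorem 11). Section 3 gives the consequences for Borel constraints and shows that neither (H2) nor the exceptional times can be removed.

The main tool is Proposition 7. It provides an open neighbourhood of any Borel set $K$ such that time spent in the neighbourhood can be converted, with a small loss, into time spent in $K$. Its closest predecessor is a result of Máthé, reported as unpublished in [10, Section 1]: a Borel set that is null on all curves with directions in a cone has open neighbourhoods of small width for every narrower cone. Proposition 7 is a quantitative counterpart for control systems and for sets that need not be null. We have not seen Máthé's proof. Ours combines Choquet's theorem with an averaging over nested open sets, a device from the work of Alberti, Csörnyei and Preiss (see [1] and [10, Lemma 2.6]).

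We assume throughout:

**(H1)** $g$ is bounded, and $F$ is a Lipschitz set-valued map with nonempty compact convex values (hence of linear growth).

When stated, we also assume small-time local controllability in the following form:

**(H2)** $0\in F(x)$ for all $x$. For every bounded $B\subset\mathbb R^n$ and $s>0$ there is $\delta>0$ such that, whenever $x,y\in B$ and $|x-y|<\delta$, some trajectory of duration $s$ leads from $x$ to $y$.

This holds if $0\in\operatorname{int}F(x)$ for all $x$. By the Chow–Rashevskii theorem, it also holds for smooth driftless bracket-generating systems with controls in the unit ball.

## 2. Bolza problem with a Borel running cost

### 2.1. Generalized solutions and preliminary facts

We write usc and lsc for upper and lower semicontinuous. The Fréchet superdifferential and subdifferential are denoted by $\partial_+$ and $\partial_-$, and the Lebesgue measure of $A\subset\mathbb R$ by $|A|$.

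**Definition 1.** A usc function $\phi:(0,T]\times\mathbb R^n\to\mathbb R$ is a *subsolution* if there is a usc function $m:Q\to[0,1]$ with $m(t,x)\le\ell(x)$ such that

$$p_t+H(x,p_x)+m(t,x)\ge0\qquad\text{for all }(t,x)\in Q,\ (p_t,p_x)\in\partial_+\phi(t,x).$$

An lsc function $\psi:(0,T]\times\mathbb R^n\to\mathbb R$ is a *supersolution* if there is an lsc function $m:Q\to[0,1]$ with $m(t,x)\ge\ell(x)$ such that

$$p_t+H(x,p_x)+m(t,x)\le0\qquad\text{for all }(t,x)\in Q,\ (p_t,p_x)\in\partial_-\psi(t,x).$$

Let $U^-$ be the supremum of the subsolutions with $\phi(T,\cdot)\le g$, and $U^+$ the infimum of the supersolutions with $\psi(T,\cdot)\ge g$. If $U^-=U^+$, this function is the *generalized solution* of (3).

For continuous $\ell$ this is the definition of [11]. For locally Lipschitz functions, it amounts to imposing the inequalities, with $\ell$ itself, on the limiting super- and subdifferentials.

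Imposing the inequality with $\ell$ only on $\partial_+\phi$ would not even give $\phi\le V$. For instance, take $F=[-1,1]$, $\ell=\chi_{\mathbb R\setminus\{0\}}$ and $g(x)=\frac12\min(|x|,1)$. Then $\phi=g+\frac12(T-t)$ satisfies that weaker condition, although $V(t,0)=0$.

We use two standard consequences of (H1) (see [2]). Trajectories on a compact interval that start in a compact set are equi-Lipschitz and form a compact set for uniform convergence. By Filippov's theorem, value functions with Lipschitz costs are continuous. We also need the following classical criteria.

**Proposition 2** (see [6, Chapter 12]). *Let $\Omega\subset\mathbb R^d$ be open and $u:\Omega\to\mathbb R$ lsc. Let $\Phi$ be a usc set-valued map on $\mathbb R^d$ with nonempty compact convex values and linear growth.*

(i) *If $\min_{v\in\Phi(z)}\langle p,v\rangle\le0$ for all $z\in\Omega$ and $p\in\partial_-u(z)$, then from each point of $\Omega$ starts a trajectory $z(\cdot)$ of $\Phi$ with $u(z(s))\le u(z(0))$ until it first leaves $\Omega$.*

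(ii) *If $\Phi$ is locally Lipschitz and the same condition holds with $\max$ in place of $\min$, then $u$ is nonincreasing along every trajectory of $\Phi$ in $\Omega$.*

Let $V_{m,h}$ denote the value function with running cost $m:\mathbb R^n\to[0,1]$ and bounded terminal cost $h$.

**Lemma 3.** *If $m,h$ are usc and $m\le\ell$, then $V_{m,h}$ is a subsolution. If $m,h$ are lsc and $m\ge\ell$, then $V_{m,h}$ is a supersolution.*

*Proof.* In the first case, take Lipschitz $m_k\downarrow m$ and $h_k\downarrow h$. Then $V_{m,h}=\inf_kV_{m_k,h_k}$ is usc. Given $v\in F(x)$, solving $\gamma'=\operatorname{proj}_{F(\gamma)}v$ gives a $C^1$ trajectory with $\gamma(t)=x$ and $\gamma'(t)=v$. We have

$$V_{m,h}(t,x)\le V_{m,h}(t+s,\gamma(t+s))+\int_t^{t+s}m(\gamma). \tag{4}$$

Letting $s\downarrow0$ gives $p_t+\langle p_x,v\rangle+m(x)\ge0$ on $\partial_+V_{m,h}(t,x)$.

In the second case, compactness and Fatou's lemma show that $V_{m,h}$ is lsc and that optimal trajectories exist. Along an optimal one, (4) is an equality. Its difference quotients at $t$ have a cluster point $v\in F(x)$, and then $p_t+\langle p_x,v\rangle+m(x)\le0$ on $\partial_-V_{m,h}(t,x)$. □

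**Lemma 4.** *If $\phi$ is a subsolution with minorant $m$ and $\gamma$ solves (2) with $t>0$, then*

$$s\mapsto\phi(s,\gamma(s))+\int_t^s m(r,\gamma(r))\,dr\quad\text{is nondecreasing on }[t,T]. \tag{5}$$

*Moreover, $U^-\le V=U^+$.*

*Proof.* Take Lipschitz functions $m_k$ on $\mathbb R^{1+n}$ decreasing to $m$ on $Q$. Apply Proposition 2(ii) in $Q\times\mathbb R$ to $u=-\phi(t,x)-y$ and $\Phi=\{1\}\times F(x)\times\{m_k(t,x)\}$, and let $k\to\infty$. This gives (5) on $[t,T)$, and upper semicontinuity extends it to $T$. Hence $U^-\le V$.

Let $\psi$ be a supersolution with majorant $m$, extended by $0$ outside $Q$. Apply Proposition 2(i) to $u=\psi(t,x)+y$ and $\Phi=\{1\}\times F(x)\times[m(t,x),1]$. Using lower semicontinuity at $T$, we obtain a trajectory with $\psi(t,x)\ge\psi(T,\gamma(T))+\int_t^T\ell(\gamma)$. Hence $U^+\ge V$.

Finally, let $\gamma$ solve (2) and let $\varepsilon>0$. The Vitali–Carathéodory theorem, applied to the image of Lebesgue measure under $\gamma$, gives an lsc $m$ with $\ell\le m\le1$ and $\int m(\gamma)\le\int\ell(\gamma)+\varepsilon$. As in [11], let $h$ equal $g$ at $\gamma(T)$ and $\sup g$ elsewhere. By Lemma 3,

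$$U^+(t,x)\le V_{m,h}(t,x)\le g(\gamma(T))+\int_t^T\ell(\gamma)+\varepsilon .$$

Thus $U^+\le V$. □

### 2.2. The gap between the envelopes

Our first main result is the following.

**Theorem 5.** *Assume (H1) and (H2), and let $\ell:\mathbb R^n\to[0,1]$ be Borel. Let $\kappa=1/e$, or let $\kappa=\kappa_N$ if $\ell$ takes at most $N+1$ values, $N\ge1$. Then for all $(t,x)\in(0,T]\times\mathbb R^n$ the left limit $V(t^-,x)$ exists, and*

$$V(t^-,x)-\kappa\,(T-t)\le U^-(t,x)\le U^+(t,x)=V(t,x). \tag{6}$$

*For each $x$, the equality $V(t^-,x)=V(t,x)$ holds for all but countably many $t$. It holds for all $t$ if $g$ is continuous.*

The proof uses the capacitability theorem.

**Proposition 6** (Choquet, [9, Theorem 30.13]). *Let $c$ be a nondecreasing function from the subsets of $\mathbb R^n$ to $[0,\infty)$. Suppose that $c(E_k)\to c(E)$ whenever $E_k\uparrow E$, and that $c(C)=\inf\{c(G):G\supset C\text{ open}\}$ for compact $C$. Then $c(K)=\sup\{c(C):C\subset K\text{ compact}\}$ for every Borel set $K$.*

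For a Borel set $A$ and a trajectory $\gamma$, let

$$\theta_A(\gamma):=|\{s:\gamma(s)\notin A\}|$$

be the time spent outside $A$.

**Proposition 7.** *Assume (H1) and (H2). Let $K\subset\mathbb R^n$ be Borel and $R,\varepsilon>0$. There is an open set $G\supset K$ with the following property. For every trajectory $\gamma$ on $[0,\tau]$ with $\tau\le T$ and $|\gamma(0)|\le R$, there is a trajectory $\tilde\gamma$ on $[0,\tau+\varepsilon]$ with the same initial and final points such that*

$$\theta_K(\tilde\gamma)\le\theta_G(\gamma)+3\varepsilon .$$

To prepare the proof, fix $\lambda:=2+T/\varepsilon$. For $\tau\ge0$, Borel $A$ and arbitrary $E\subset\mathbb R^n$, put

$$d_A(\tau,x,y):=\inf\{\theta_A(\gamma)+\lambda|\sigma-\tau|\},\qquad D_E:=\sup\{d_G:\ G\supset E\text{ open}\}.$$

The infimum is over all $\sigma\ge0$ and all trajectories of duration $\sigma$ from $x$ to $y$. Both quantities decrease as the set grows, and $D_G=d_G$ for open $G$.

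Call $(\tau,x,y)$ *admissible* if some trajectory of duration $\tau$ leads from $x$ to $y$. Each $d=d_G$ satisfies

$$\begin{cases} d(\tau+\tau',x,z)\le d(\tau,x,y)+d(\tau',y,z),\\ d(\tau,x,y)\le d(\sigma,x,y)+\lambda|\sigma-\tau|,\\ d(\tau,x,y)\le\tau\quad\text{if }(\tau,x,y)\text{ is admissible.}\end{cases} \tag{7}$$

These inequalities pass to the functions $D_E$ and to their monotone limits.

For an admissible triple, let $\mathcal T(\tau,x,y)$ be the set of trajectories from $x$ to $y$ defined on some $[0,\sigma]$ with $\tau/2\le\sigma\le2\tau$. Since $\lambda\ge2$, the infimum defining $d_A(\tau,x,y)$ may be restricted to this set.

**Lemma 8.** *Assume (H2). Let $\Gamma$ be a bounded set of admissible triples, $E\subset\mathbb R^n$ and $\eta>0$. There is an open $O\supset E$ with $d_O\ge D_E-\eta$ on $\Gamma$.*

*Proof.* Let $s>0$. By (H2) and (7), there is $\delta>0$ such that

$$|d_G(\tau,x,y)-d_G(\tau',x',y')|\le\lambda|\tau-\tau'|+2(1+\lambda)s$$

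for all open $G$ and all triples in $\Gamma$ with $|x-x'|,|y-y'|<\delta$. So the functions $d_G$ and $D_E$ have a common modulus of continuity on $\Gamma$. At each point of a sufficiently fine finite net in $\Gamma$, choose an open $G\supset E$ with $d_G\ge D_E-\eta/2$ at that point. Let $O$ be the intersection of these sets. □

**Lemma 9.** *Assume (H2). If $E_k\uparrow E$, then $D_{E_k}\to D_E$ at every admissible triple.*

*Proof.* Let $D:=\lim_kD_{E_k}$, so that $D_E\le D\le D_{E_k}$. Fix an admissible triple $(\tau,x,y)$ and $\eta>0$. By (7) we may assume $\tau>0$. Write $\mathcal T=\mathcal T(\tau,x,y)$, and let $M>0$ bound the speeds of its members. The triples $(b-a,\gamma(a),\gamma(b))$, with $\gamma\in\mathcal T$ and $a\le b$, form a bounded set $\Gamma$.

Let $\gamma\in\mathcal T$ be defined on $[0,\sigma]$. The closed dyadic subintervals of $[0,\sigma]$ of generation $j\ge0$ have length between $\tau2^{-j-1}$ and $\tau2^{1-j}$. Call such an interval $[a,b]$ *cheap* if

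$$D(b-a,\gamma(a),\gamma(b))\le\eta\,(b-a).$$

Let $S_\gamma$ be the set of points of $[0,\sigma]$ that lie in no cheap interval. Apply (7) to finitely many maximal cheap intervals and the gaps between them, and then exhaust the maximal cheap intervals. This gives $D(\sigma,x,y)\le\eta\sigma+|S_\gamma|$, whence

$$D(\tau,x,y)\le 2\eta\tau+|S_\gamma|+\lambda|\sigma-\tau|. \tag{8}$$

*Step 1.* We claim that for every $k$ and every open $G\supset E_k$ there is an open $G'$ with $E_k\subset G'\subset G$ and

$$\tfrac{\eta}{2}\,|S_\gamma\cap\gamma^{-1}(G)|\le|\gamma^{-1}(G\setminus G')|\qquad\text{for all }\gamma\in\mathcal T. \tag{9}$$

Put

$$r_j:=M\tau2^{1-j},\qquad \rho(z):=\min\{\operatorname{dist}(z,\mathbb R^n\setminus G),\,4r_0\},\qquad W_j:=\{r_j\le\rho\le5r_j\}.$$

The sets $W_j$ are closed and form a locally finite family in $G$. By Lemma 8, choose open sets $O_j\supset E_k$ with $d_{O_j}\ge D-\eta\tau2^{-j-2}$ on $\Gamma$. Then

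$$G':=G\setminus\bigcup_{j\ge0}(W_j\setminus O_j)$$

is open and contains $E_k$.

Let $s\in S_\gamma\cap\gamma^{-1}(G)$. Choose $j\ge0$ with $2r_j<\rho(\gamma(s))\le4r_j$, and a dyadic interval $I=[a,b]\ni s$ of generation $j$. The diameter of $\gamma(I)$ is at most $r_j$, so $\gamma(I)\subset W_j$. Since $I$ is not cheap,

$$|I\cap\gamma^{-1}(G\setminus G')|\ge\theta_{O_j}(\gamma|_I)\ge d_{O_j}(|I|,\gamma(a),\gamma(b))\ge\eta|I|-\eta\tau2^{-j-2}\ge\tfrac\eta2|I|.$$

The maximal intervals among those so obtained do not overlap, and they cover $S_\gamma\cap\gamma^{-1}(G)$. Summing over them proves (9).

*Step 2.* Fix $k$. Iterating Step 1 gives open sets $\mathbb R^n=G^0\supset G^1\supset\dots\supset E_k$. The sets $G^i\setminus G^{i+1}$ are disjoint, so adding the first $p$ inequalities (9) yields

$$p\,\tfrac\eta2\,|S_\gamma\cap\gamma^{-1}(G^p)|\le2\tau\qquad\text{for all }\gamma\in\mathcal T.$$

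Taking $p$ large, we obtain an open $G_k\supset E_k$ with $|S_\gamma\cap\gamma^{-1}(G_k)|\le\eta2^{-k}$ for all $\gamma\in\mathcal T$.

The open set $G:=\bigcup_{k\ge1}G_k$ contains $E$, and $|S_\gamma|\le\theta_G(\gamma)+\eta$. Inserting this in (8) and minimizing over $\gamma$, we get

$$D(\tau,x,y)\le d_G(\tau,x,y)+\eta(1+2\tau)\le D_E(\tau,x,y)+\eta(1+2\tau).$$

Let $\eta\to0$. □

*Proof of Proposition 7.* Fix an admissible triple $(\tau,x,y)$. We first show that $D_C\ge d_C$ at this triple when $C$ is compact.

Let $G_j$ be the open $1/j$-neighbourhood of $C$. Choose $\gamma_j\in\mathcal T(\tau,x,y)$, of duration $\sigma_j$, with

$$\theta_{G_j}(\gamma_j)+\lambda|\sigma_j-\tau|\le D_C(\tau,x,y)+1/j .$$

Along a subsequence, $\sigma_j\to\sigma$ and the $\gamma_j$, continued by the constant $y$, converge uniformly. The limit, restricted to $[0,\sigma]$, is a trajectory $\gamma$ from $x$ to $y$. If $s<\sigma$ and $\gamma(s)\notin C$, then $s<\sigma_j$ and $\gamma_j(s)\notin G_j$ for large $j$. Fatou's lemma gives $\theta_C(\gamma)+\lambda|\sigma-\tau|\le D_C(\tau,x,y)$, as required.

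By Lemma 9 and the definition of $D_E$, the function $c(E):=\tau-D_E(\tau,x,y)$ satisfies the assumptions of Proposition 6. Hence, at every admissible triple,

$$D_K=\inf_{C\subset K\text{ compact}}D_C\ \ge\inf_{C\subset K\text{ compact}}d_C\ \ge d_K .$$

Lemma 8 now gives an open $G\supset K$ with $d_G\ge d_K-\varepsilon/2$ at all admissible triples with $\tau\le T$ and $|x|\le R$. For $\gamma$ as in the statement, there is therefore a trajectory $\hat\gamma$ with the same endpoints and some duration $\sigma$ such that

$$\theta_K(\hat\gamma)+\lambda|\sigma-\tau|\le\theta_G(\gamma)+\varepsilon\le T+\varepsilon .$$

The choice of $\lambda$ forces $|\sigma-\tau|\le\varepsilon$. To obtain $\tilde\gamma$, let $\hat\gamma$ rest at its endpoint for the time $\tau+\varepsilon-\sigma\in[0,2\varepsilon]$. □

The constants come from an elementary inequality.

**Lemma 10.** *Let $0=b_0<b_1<\dots<b_N\le1$ and $\tau_1,\dots,\tau_N\in[0,\tau]$. Then*

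$$\sum_{i=1}^N(b_i-b_{i-1})\tau_i\le\max_i b_i\tau_i+\kappa_N\tau .$$

*Proof.* We may assume $N\ge2$, $\tau=1$ and $\beta:=\max_ib_i\tau_i>0$. Put $b_i^-=\min(b_i,\beta)$ and $b_i^+=\max(b_i,\beta)$. Then $b_i=b_i^-+b_i^+-\beta$ and $\tau_i\le\beta/b_i^+\le1$. Therefore $b_1\tau_1\le b_1^-$ and, for $i\ge2$,

$$(b_i-b_{i-1})\tau_i\le b_i^--b_{i-1}^-+\beta\,(1-b_{i-1}^+/b_i^+).$$

The $N-1$ ratios $b^+_{i-1}/b^+_i$ have product at least $\beta$. By the inequality of arithmetic and geometric means, the sum in the statement is at most

$$\beta+(N-1)\,\beta\,\big(1-\beta^{1/(N-1)}\big).$$

The second term is largest at $\beta=(1-1/N)^{N-1}$, where it equals $\kappa_N$. □

*Proof of Theorem 5.* We proceed in three steps.

*Step 1. The left limit.* Resting at $x$ shows that $V(t-s,x)\le V(t,x)+s$. So $t\mapsto V(t,x)+t$ is nondecreasing. It therefore has left limits and at most countably many jumps.

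Suppose $g$ is continuous. Delay a trajectory starting at $(t-s,x)$ by $s$, and cut it at time $T$. Its running cost does not increase, and its endpoint moves by $O(s)$. Hence

$$V(t,x)\le V(t-s,x)+o(1)\quad\text{as }s\downarrow0,\text{ locally uniformly in }(t,x). \tag{10}$$

In particular, $V(t^-,x)=V(t,x)$. By Lemma 4, only the first inequality in (6) remains to be proved.

*Step 2. Finitely many values.* Let the values of $\ell$ be among $1\ge c_0>\dots>c_N\ge0$. Put $b_i:=c_0-c_i$ and $K_i:=\{\ell\le c_i\}$. Fix $(t,x)$ and $0<\varepsilon<t/2$, and let $\tau:=T-t$.

For $i\ge1$, let $G_i\supset K_i$ be given by Proposition 7 with $R>|x|$. The function

$$m:=c_0-\sum_{i=1}^N(b_i-b_{i-1})\chi_{G_i}$$

is usc and satisfies $0\le m\le\ell$.

By (H2), choose $\delta>0$ so that, from the endpoint of any solution of (2), every point at distance less than $\delta$ can be reached in time $\varepsilon$. The function $h(y):=\inf\{g(y'):|y'-y|<\delta\}$ is usc and satisfies $h\le g$.

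Let $\gamma$ solve (2), and let $\tau_i$ be the time it spends in $G_i$. Since $\ell\le c_i+b_i\chi_{\mathbb R^n\setminus K_i}$, Proposition 7 gives a trajectory from $x$ to $\gamma(T)$, of duration $\tau+\varepsilon$, whose running cost is at most

$$c_i(\tau+\varepsilon)+b_i(\tau-\tau_i+3\varepsilon)\le c_0\tau-b_i\tau_i+4\varepsilon .$$

Continue it for time $\varepsilon$ to any point within $\delta$ of $\gamma(T)$, and choose the best $i$. Together with Lemma 10, this gives

$$\begin{aligned}V(t-2\varepsilon,x)&\le h(\gamma(T))+c_0\tau-\max_ib_i\tau_i+5\varepsilon\\ &\le h(\gamma(T))+\int_t^Tm(\gamma)+\kappa_N\tau+5\varepsilon .\end{aligned}$$

Minimizing over $\gamma$ and using Lemma 3, we obtain

$$V(t-2\varepsilon,x)-\kappa_N\tau-5\varepsilon\le V_{m,h}(t,x)\le U^-(t,x).$$

Let $\varepsilon\to0$.

*Step 3. General costs.* The cost $\ell_N:=\lfloor N\ell\rfloor/N\le\ell$ takes at most $N+1$ values. Its subsolutions are subsolutions for $\ell$, and its value function is at least $V-T/N$. Apply Step 2 to $\ell_N$ and let $N\to\infty$. □

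### 2.3. Optimality of the constants

Step 2 uses only one sublevel set of $\ell$ for each trajectory. Our second main result shows that the resulting loss is real.

**Theorem 11.** *Let $n=2$, let $F(x)$ be the closed unit disc, and let $g$ be a bounded Lipschitz function with $g(x)=-x_1$ for $|x_1|\le T+1$. For every $N\ge2$ and $\varepsilon>0$ there is a Borel function $\ell:\mathbb R^2\to[0,1]$ with $N+1$ values such that*

$$U^+(t,x)-U^-(t,x)\ge\kappa_N\,(T-t)-\varepsilon\qquad\text{for }0<t\le T,\ |x_1|\le1 .$$

*Consequently, neither $\kappa_N$ nor $1/e$ can be lowered in Theorem 5, and (3) can fail to have a generalized solution when $\ell$ takes three values.*

*Proof.* Put $q:=1-1/N$ and $a:=q^{N-1}$. Fix a small $\delta\in(0,1)$ and put $\eta:=2N\delta$. The constants in $O(\delta)$ below depend only on $N$ and $T$.

We place a saving $1-\ell$ of mean $a$ on each line of a countable family. Trajectories will be unable to combine the savings of different lines. An upper semicontinuous minorant will be forced to combine them.

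*Step 1. Construction.* We define a forest with levels $1,\dots,N$. Each node is a real number $z$, carrying a radius $r_z$ and a closed set $J_z\subset\mathbb R$. The set $J_z$ is given as a union of nonoverlapping closed intervals of equal length.

The roots, of level 1, are the points $z\in\delta\mathbb Z$, with $r_z=\delta/8$ and $J_z=\bigcup_{k\in\mathbb Z}[k,k+1]$. A node $z$ of level less than $N$ has the children

$$z'=z+2^{-j}r_z,\qquad r_{z'}=2^{-j-3}r_z\qquad(j\ge1).$$

To obtain $J_{z'}$, cut the intervals of $J_z$ into equal pieces of length at most $\delta r_{z'}$. From each piece keep the closed left part of relative length $q$.

The intervals $[z'-2r_{z'},z'+2r_{z'}]$ of the children of $z$ are disjoint, lie in $(z,z+r_z]$, and converge to $z$. The corresponding intervals of the roots are disjoint too. It follows that the set $Z$ of all nodes is countable and closed. It also follows that

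$$|z-\tilde z|\ge r_c\quad\text{if exactly one of }z,\tilde z\text{ belongs to the subtree rooted at }c. \tag{11}$$

For $z$ of level $i$, put $f_z:=q^{N-i}\chi_{J_z}$ and $w_z(s):=\int_0^sf_z$. Define

$$\ell(x_1,x_2):=\begin{cases}1-f_{x_2}(x_1)&\text{if }x_2\in Z,\\ 1&\text{otherwise.}\end{cases}$$

This is a Borel function with $N+1$ values.

*Step 2. Lower bound for $V$.* Let $z'$ be a child of $z$. The functions $f_{z'}$ and $f_z$ have equal integrals over each piece used to define $J_{z'}$, so $|w_{z'}-w_z|\le\delta r_{z'}$. For all roots, $w_z(s)=as$. Summing along branches and using (11), we get

$$|w_z(s)-as|\le\eta,\qquad|w_z(s)-w_{\tilde z}(s)|\le\eta|z-\tilde z|\qquad(z,\tilde z\in Z,\ s\in\mathbb R).$$

Set $w(x_1,z):=w_z(x_1)$ for $z\in Z$, and interpolate affinely in $x_2$ on each component of $\mathbb R\setminus Z$. Then $w$ is nondecreasing and 1-Lipschitz in $x_1$, it is $\eta$-Lipschitz in $x_2$, and $|w(x)-ax_1|\le\eta$.

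We claim that along every trajectory $\gamma=(\gamma_1,\gamma_2)$,

$$1-\ell(\gamma)\le(w\circ\gamma)'+1-\gamma_1'+\eta\qquad\text{a.e.} \tag{12}$$

On the set $\{\gamma_2=z\}$, with $z\in Z$, the Lipschitz functions $w\circ\gamma$ and $w_z\circ\gamma_1$ agree. So $(w\circ\gamma)'=f_z(\gamma_1)\gamma_1'$ almost everywhere there, and (12) follows from $f_z\le1$ and $\gamma_1'\le1$. Where $\gamma_2\notin Z$, the left side of (12) vanishes, while

$$(w\circ\gamma)'\ge\min(\gamma_1',0)-\eta\ge\gamma_1'-1-\eta .$$

This proves the claim. Let $\tau:=T-t$ and $|x_1|\le1$. Integrating (12) and using $\gamma_1(T)-x_1\le\tau$, we find

$$V(t,x)\ge-x_1-a\tau-(2+T)\eta . \tag{13}$$

*Step 3. Upper bound for $U^-$.* Suppose $\tau>2\delta$. Let $\phi$ be a subsolution with minorant $m$ and $\phi(T,\cdot)\le g$. Put $I:=[t+\delta,T-\delta]$ and $\xi(s):=x_1+s-t-\delta$.

Choose a root $z_1$ with $|z_1-x_2|\le\delta/2$. We construct a branch $z_1,\dots,z_N$ such that, with $k_i:=\max_{j\le i}f_{z_j}$,

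$$1-m(s,\xi(s),z_i)>k_i(\xi(s))-\delta\qquad\text{for all }s\in I. \tag{14}$$

For $i=1$ this follows from $m\le\ell$. Suppose it holds for some $i<N$. The function $(s,z)\mapsto1-m(s,\xi(s),z)-k_i(\xi(s))$ is lsc and $I$ is compact. So (14) persists when $z_i$ is replaced on the left by a sufficiently close child $z_{i+1}$. Since also $1-m(s,\xi(s),z_{i+1})\ge f_{z_{i+1}}(\xi(s))$, we obtain (14) for $i+1$.

The sets $J_{z_i}$ are nested, so

$$k_N=f_{z_1}+(1-q)\sum_{i=2}^Nf_{z_i}.$$

The coefficients add up to $1+q$, and each $f_{z_i}\circ\xi$ has integral $a\tau+O(\delta)$ over $I$.

Consider the trajectory that goes from $x$ to $(x_1,z_N)$ in time $\delta$ and then moves with velocity $(1,0)$. It exists because $|z_N-x_2|\le\delta/2+\delta/8$. By (5) and (14),

$$\phi(t,x)\le-(x_1+\tau-\delta)+\tau-\int_Ik_N(\xi(s))\,ds+\delta T=-x_1-(1+q)a\tau+O(\delta).$$

Combining this with (13) and $U^+=V$ gives

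$$U^+(t,x)-U^-(t,x)\ge qa\tau-O(\delta)=\kappa_N\tau-O(\delta).$$

For $\tau\le2\delta$ the same bound follows from $U^-\le U^+$. It remains to take $\delta$ small. □

## 3. Borel state constraints

Since $\kappa_1=0$, Theorem 5 applies without loss to the time spent outside a set.

**Corollary 12.** *Assume (H1) and (H2). Let $g$ be continuous and let $K\subset\mathbb R^n$ be any Borel set. Then*

$$V(t,x)=\inf\big\{g(\gamma(T))+|\{s\in[t,T]:\gamma(s)\notin K\}|\ :\ \gamma\text{ solves (2)}\big\}$$

*is the unique generalized solution of (3) with $\ell=\chi_{\mathbb R^n\setminus K}$.*

For a general cost, Theorem 11 rules out this characterization. The value function is nevertheless determined by subsolutions if the sublevel sets of $\ell$ are treated as separate constraints. For $c\in[0,1]$, let $\ell^c$ equal $c$ on $\{\ell\le c\}$ and $1$ elsewhere.

**Proposition 13.** *Assume (H1) and (H2). Let $g$ be continuous and $\ell:\mathbb R^n\to[0,1]$ Borel. Then $V$ is the largest function $u:(0,T]\times\mathbb R^n\to\mathbb R$ that, for each $c\in[0,1]$, is the pointwise limit of a sequence of subsolutions for the cost $\ell^c$ with terminal values at most $g$.*

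*Proof.* Let $u$ have this property, let $\gamma$ solve (2), and put $f(s):=u(s,\gamma(s))$. By (5), the function $f(s)+\int_t^s\ell^c(\gamma)$ is nondecreasing for every $c$. The case $c=1$ shows that $f$ is differentiable almost everywhere and that $f(T)-f(t)\ge\int_t^Tf'$. Using all rational $c$, we get $f'\ge-\ell(\gamma)$ almost everywhere. Hence $u\le V$.

We now show that $V$ has the property. By (H2), $V(t-s,x')\le V(t,x)+s$ whenever $x,x'$ are sufficiently close points of a bounded set. Together with (10), this shows that $V$ is continuous.

Fix $c$. Let $G_k$ be given by Proposition 7 for $K=\{\ell\le c\}$, $R=k$ and $\varepsilon=1/k$. Let $m_k$ equal $c$ on $G_k$ and $1$ elsewhere, so that $m_k$ is a usc minorant of $\ell^c$. Put

$$\phi_k(t,x):=\inf\Big\{V(s,\gamma(s))+\int_t^sm_k(\gamma)\ :\ s\in[t,T],\ \gamma\text{ solves (2)}\Big\}.$$

Approximating $m_k$ from above by Lipschitz functions shows that $\phi_k$ is usc. It satisfies (4) with cost $m_k$, so it is a subsolution for $\ell^c$ by the proof of Lemma 3. Also $\phi_k(T,\cdot)=g$. For $|x|\le k$ and $t>1/k$, Proposition 7 and the inequality $\ell\le\ell^c$ give

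$$V(t-1/k,x)-3/k\le\phi_k(t,x)\le V(t,x).$$

Hence $\phi_k\to V$. □

**Remark.** The theorem of [11] needs no controllability, has no exceptional times, and allows nonmeasurable data. Applied with the minorant $m=0$, it gives the trivial bound $V-U^-\le T-t$. The examples below show that none of these three features carries over to running costs, the last under the continuum hypothesis. In each of them $\ell=\chi_{\mathbb R^2\setminus K}$, and the trivial bound is attained or approached.

**Example 1** (no controllability). Let $g=0$ and

$$F(x)=\{1\}\times[-\alpha(x_1),\alpha(x_1)],\qquad\alpha(s)=\min(1,\max(0,-s)).$$

For $\omega\in\{0,1\}^{\mathbb N}$ put $\xi(\omega)=\sum_{k\ge1}\omega_k/k$ and $\zeta(\omega)=\sum_{k\ge1}\omega_k3^{-k}$. Let

$$K:=\{(\xi(\omega),\zeta(\omega)):\ \xi(\omega)<\infty\}.$$

Since $\zeta$ is a homeomorphism onto a Cantor set and $\xi$ is lsc, $K$ is Borel. It lies in $\{x_1\ge0\}$ and has at most one point on each horizontal line. Every trajectory meets it at most once, so $V(t,x)=T-t$.

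*Claim. For every open $O\supset K$, every $b>0$ and every integer $k_0\ge1$, there is $z\in[0,3^{-k_0}]$ with $[0,b]\times\{z\}\subset O$.*

We choose $\omega$ recursively, writing $\xi_k,\zeta_k$ for the partial sums. Put $\omega_k=0$ for $k\le k_0$. For $k>k_0$, put $\omega_k=1$ exactly when $\xi_{k-1}\le b$ and

$$P_k:=[\xi_{k-1},\xi_{k-1}+1/k]\times[\zeta_{k-1},\zeta_{k-1}+3^{1-k}]\subset O .$$

Then $\xi(\omega)\le b+1$, and the rectangles $P_k$ converge to the point $(\xi(\omega),\zeta(\omega))\in K$. So they eventually lie in $O$. If $\xi(\omega)\le b$, we would have $\omega_k=1$ for all large $k$, contradicting the divergence of the harmonic series. Thus $\xi(\omega)>b$, and the rectangles with $\omega_k=1$ cover $[0,b]\times\{\zeta(\omega)\}$. This proves the claim.

Now let $0<\eta<T-t$, $0<b<T-t-\eta$ and $\delta>0$. Let $\phi$ be a subsolution with minorant $m$ and $\phi(T,\cdot)\le0$. Apply the claim to the complement of the closed set

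$$\{(s,z):\ 0\le s\le b,\ m(t+\eta+s,s,z)\ge\delta\}.$$

For large $k_0$, the resulting segment is part of a trajectory that starts from $(-\eta,0)$ at time $t$. By (5), $\phi(t,(-\eta,0))\le T-t-b+\delta b$. Letting $\delta\downarrow0$ and $b\uparrow T-t-\eta$, we get

$$U^-(t,(-\eta,0))\le\eta,\qquad\text{whereas}\qquad U^+(t,(-\eta,0))=T-t .$$

**Example 2** (exceptional times). Let $F$ be the closed unit disc and $K=\{x_2>0\}$. Fix $0<\tau<T$, and let $g$ equal $-T$ at $y=(\tau,0)$ and $0$ elsewhere. The only trajectory from $0$ to $y$ of duration $\tau$ is the straight one, which misses $K$. Hence $V(T-\tau,0)=\tau-T$.

On the other hand, the straight trajectories to points $y'\in K$ with $|y'|=\tau$ have zero running cost. Let $y'\to y$. By (5) and upper semicontinuity, every subsolution with $\phi(T,\cdot)\le g$ satisfies $\phi(T-\tau,0)\le\phi(T,y)\le-T$. So the left limit in (6) cannot be replaced by $V(t,x)$ for discontinuous $g$.

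**Example 3** (non-Borel constraints). Assume the continuum hypothesis. Sierpiński's classical construction gives a set $K\subset\mathbb R^2$ that meets every Borel set of positive measure, but meets every null set in a countable set. Take $F$ and $g$ as in Theorem 11, and let $|x_1|\le1$.

Each trajectory passes through only countably many points of $K$. So $\ell\circ\gamma$ is Borel and $V$ is well defined. Also $\gamma'=0$ almost everywhere on $\gamma^{-1}(K)$, which gives $V(t,x)\ge-x_1$.

Every usc minorant $m$ vanishes almost everywhere, since each Borel set $\{m(s,\cdot)>0\}$ misses $K$. By Fubini's theorem, $m$ has zero integral along almost every trajectory with velocity $(1,0)$. Such a trajectory can be joined from $(t,x)$ in arbitrarily short time. The proof of (5) does not use measurability of $\ell$, and it gives $U^-(t,x)\le-x_1-(T-t)$.

## References

[1] G. Alberti, M. Csörnyei and D. Preiss, *Differentiability of Lipschitz functions, structure of null sets, and other problems*, Proceedings of the International Congress of Mathematicians (Hyderabad, 2010), vol. III, 1379–1394.

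[2] J.-P. Aubin, *Viability Theory*, Birkhäuser, Boston, 1991.

[3] G. Barles and E. Chasseigne, *An illustrated guide of the modern approaches of Hamilton–Jacobi equations and control problems with discontinuities*, arXiv:1812.09197.

[4] A. Briani and A. Davini, *Monge solutions for discontinuous Hamiltonians*, ESAIM Control Optim. Calc. Var. **11** (2005), 229–251.

[5] F. Camilli and A. Siconolfi, *Hamilton–Jacobi equations with measurable dependence on the state variable*, Adv. Differential Equations **8** (2003), 733–768.

[6] F. Clarke, *Functional Analysis, Calculus of Variations and Optimal Control*, Springer, London, 2013.

[7] G. Dal Maso and H. Frankowska, *Value functions for Bolza problems with discontinuous Lagrangians and Hamilton–Jacobi inequalities*, ESAIM Control Optim. Calc. Var. **5** (2000), 369–393.

[8] L. Doyen and P. Saint-Pierre, *Scale of viability and minimal time of crisis*, Set-Valued Anal. **5** (1997), 227–246.

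[9] A. S. Kechris, *Classical Descriptive Set Theory*, Springer, New York, 1995.

[10] O. Maleva and D. Preiss, *Cone unrectifiable sets and non-differentiability of Lipschitz functions*, Israel J. Math. **232** (2019), 75–108; arXiv:1709.04233.

[11] S. Plaskacz and M. Quincampoix, *Discontinuous Mayer control problem under state-constraints*, Topol. Methods Nonlinear Anal. **15** (2000), 91–100.

[12] P. Soravia, *Boundary value problems for Hamilton–Jacobi equations with discontinuous Lagrangian*, Indiana Univ. Math. J. **51** (2002), 451–477.
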